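# Tensor Robust Principal Component Analysis: A Short Proof of Exact Recovery via Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper gives a short and elementary proof of the exact recovery theorem for Tensor Robust Principal Component Analysis (TRPCA), due to Lu, Feng, Chen, Liu, Lin and Yan [13]. The theorem says that a convex program separates an incoherent tensor of low tubal rank from gross errors placed on a random constant fraction of its entries. Earlier proofs construct a dual certificate by the golfing scheme. We instead bound the objective directly. The required inequality follows from one scalar Chernoff bound and a counting lemma of Pajor, and both are proved here. The argument also gives more than the theorem claims: the rank condition needs one logarithm instead of two, and the signs of the errors may be chosen after their locations are known. For tensors with one frontal slice, it proves the Robust PCA theorem of Candès, Li, Ma and Wright [1].*

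## 1. Introduction

Images, videos and other high-dimensional data often combine a low-dimensional structure with some entries that are entirely wrong. Robust PCA (RPCA) [1] separates these two parts of a matrix by minimizing a weighted sum of the nuclear norm and the $\ell_1$-norm. The work [13] carries this over to 3-way tensors by means of the t-SVD [11]. Given $\mathcal X=\mathcal L_0+\mathcal S_0\in\mathbb R^{n_1\times n_2\times n_3}$, it solves

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E,\tag{1}$$

with $\lambda=1/\sqrt{\max(n_1,n_2)n_3}$. Its main theorem states that (1) returns $(\mathcal L_0,\mathcal S_0)$ with high probability when $\mathcal L_0$ is incoherent and of low tubal rank, and the support $\Omega$ of $\mathcal S_0$ is random and not too large.

The proof, given in full in [14], follows that of [1] and is long. It passes to a Bernoulli support and to random signs, using an elimination theorem and a derandomization argument. It then builds a dual certificate in two parts, one by the golfing scheme of Gross [8] and one by least squares and a Neumann series. Checking the certificate requires concentration of random operators in several norms. The works [4, 12] streamline the matrix case by dropping the least squares part, and [10] treats tensors with missing entries. These proofs still rest on a dual certificate and on operator concentration.

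In this work, we construct no certificate. Let $T$ be the usual tangent space at $\mathcal L_0$ (see Section 3.1). We show that, with high probability,

$$2\lambda\|\mathcal P_\Omega\mathcal H\|_1\le\tfrac56\lambda\|\mathcal H\|_1+\|\mathcal P_{T^\perp}\mathcal H\|_*\qquad\text{for all }\mathcal H.\tag{2}$$

Exact recovery follows at once from (2) and the subgradient inequality. The difficulty in (2) is that $\|\mathcal P_\Omega\mathcal H\|_1$ is a maximum over *all* sign patterns on $\Omega$, while a Chernoff bound controls only *most* sign patterns. Pajor's lemma [16] closes this gap. If almost all sign patterns on a set have some property, then on almost every half of that set, every sign pattern extends to one with the property. So the proof needs no iteration, no operator inversion, no matrix concentration inequality and no change of sampling model.

Several ingredients come from earlier work. Bounding the $\ell_1$ mass on the corrupted entries is the standard route to $\ell_1$ decoding [3]. The closest result to (2) that we know is due to Gong, Lai and Ma [7]. In their study of nonconvex RPCA, they prove such a bound for $n\times n$ matrices lying in $T$. They use generic chaining, and allow a corruption rate of order $1/\log n$ and a rank of order $\sqrt{n/\mu}/\log n$. Reducing $\ell_1$ sampling on a subspace to an estimate for random signs is an idea of Talagrand [17], also used by Cohen and Peng [5]. There the reduction is made by the contraction principle. The use of shattering for $\ell_1$ estimates goes back to Elton [6] and Pajor [16]; see also [15]. The subgradient inequality, the tangent space estimate and the net argument below are standard [1, 2, 14]. Our contribution is inequality (2) on the whole space and its proof by shattering.

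Section 2 fixes the notation and Section 3 states the results. Section 4 contains the proof, and Section 5 concludes.

## 2. Notations and Preliminaries

We follow the notation of [13]. Tensors are real and are written in script letters. The $k$-th frontal slice of $\mathcal A$ is $A^{(k)}$. We often write $a=(i,j,k)$ for an index, and $\mathfrak e_a$ for the tensor with a single 1 at position $a$. The column basis tensor $\mathring{\mathfrak e}_i$ has one lateral slice and a single 1 at $(i,1,1)$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ are entrywise. The projection $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Logarithms are natural, and

$$n_{(1)}=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad N=n_{(1)}n_3,\quad d=n_1n_2n_3.$$

Thus $\lambda=1/\sqrt N$ and $d\le N^2$.

Let $\mathtt{bcirc}(\mathcal A)$ be the block circulant matrix with first block column $A^{(1)},\dots,A^{(n_3)}$. The unitary discrete Fourier transform takes it to the block diagonal matrix with blocks

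$$\bar A^{(k)}=\sum_{l=1}^{n_3}\omega^{(k-1)(l-1)}A^{(l)},\qquad\omega=e^{-2\pi\sqrt{-1}/n_3}.$$

**Definition 2.1** *(t-product, transpose and identity) [11] These are determined by* $\mathtt{bcirc}(\mathcal A*\mathcal B)=\mathtt{bcirc}(\mathcal A)\,\mathtt{bcirc}(\mathcal B)$, $\mathtt{bcirc}(\mathcal A^*)=\mathtt{bcirc}(\mathcal A)^\top$ *and* $\mathtt{bcirc}(\mathcal I)=I$.

**Definition 2.2** *(Tensor spectral and nuclear norms) [13]*

$$\|\mathcal A\|=\|\mathtt{bcirc}(\mathcal A)\|=\max_k\|\bar A^{(k)}\|,\qquad\|\mathcal A\|_*=\tfrac1{n_3}\|\mathtt{bcirc}(\mathcal A)\|_*.$$

Since $\langle\mathcal A,\mathcal B\rangle=\frac1{n_3}\langle\mathtt{bcirc}(\mathcal A),\mathtt{bcirc}(\mathcal B)\rangle$, the duality of the matrix norms gives $\langle\mathcal A,\mathcal B\rangle\le\|\mathcal A\|\,\|\mathcal B\|_*$.

**Definition 2.3** *(Tubal rank and skinny t-SVD) [11, 13] The tubal rank of a nonzero tensor $\mathcal A$ is $r=\max_k\operatorname{rank}(\bar A^{(k)})$. Its skinny t-SVD is the factorization* $\mathcal A=\mathcal U*\Sigma*\mathcal V^*$ *obtained from the SVDs of the $\bar A^{(k)}$. Here $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ satisfy* $\mathcal U^**\mathcal U=\mathcal V^**\mathcal V=\mathcal I$, *and each $\bar\Sigma^{(k)}$ is diagonal and nonnegative.*

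In particular, $\mathtt{bcirc}(\Sigma)$ is positive semidefinite.

## 3. Tensor RPCA and Our Results

### 3.1. Tensor Incoherence Conditions

**Definition 3.1** *(Tensor incoherence conditions) [13] Let $\mathcal L_0$ have tubal rank $r\ge1$ and skinny t-SVD* $\mathcal U*\Sigma*\mathcal V^*$. *It is incoherent with parameter $\mu$ if*

$$\max_i\|\mathcal U^**\mathring{\mathfrak e}_i\|_F^2\le\frac{\mu r}{n_1n_3},\qquad\max_j\|\mathcal V^**\mathring{\mathfrak e}_j\|_F^2\le\frac{\mu r}{n_2n_3},\qquad\|\mathcal U*\mathcal V^*\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}.\tag{3}$$

Define the complementary orthogonal projections

$$\mathcal P_{T^\perp}\mathcal H=(\mathcal I-\mathcal U*\mathcal U^*)*\mathcal H*(\mathcal I-\mathcal V*\mathcal V^*),\qquad\mathcal P_T\mathcal H=\mathcal H-\mathcal P_{T^\perp}\mathcal H,$$

and put $\nu=\mu r/(n_{(2)}n_3)$. We use (3) only through the three bounds

$$\|\mathcal U*\mathcal V^*\|_\infty\le\lambda\sqrt\nu,\qquad\|\mathcal P_T\mathfrak e_a\|_F^2\le2\nu,\qquad1/\nu\le n_{(1)}.\tag{4}$$

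The first restates the last condition in (3). For the second, write $\mathcal P_T\mathfrak e_a$ as the sum of the orthogonal terms $\mathcal U*\mathcal U^**\mathfrak e_a$ and $(\mathcal I-\mathcal U*\mathcal U^*)*\mathfrak e_a*\mathcal V*\mathcal V^*$. Cyclic shifts in the third mode preserve the Frobenius norm. So for $a=(i,j,k)$ these terms have norms at most $\|\mathcal U^**\mathring{\mathfrak e}_i\|_F$ and $\|\mathcal V^**\mathring{\mathfrak e}_j\|_F$. The third follows from $1\le r=\|\mathcal U\|_F^2=\sum_i\|\mathcal U^**\mathring{\mathfrak e}_i\|_F^2\le n_1\nu$.

### 3.2. Main Results

The theorem to be proved is the following, stated for rectangular frontal slices.

**Theorem 3.1** *[13, Theorem 3.1] There are universal constants $\rho_r,\rho_s,c_1,c_2>0$ with the following property. Let $\mathcal L_0$ obey (3). Let the support $\Omega$ of $\mathcal S_0$ be a uniformly random set of $m$ indices, on which the signs of $\mathcal S_0$ agree with a fixed sign tensor. If*

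$$r\le\frac{\rho_r\,n_{(2)}n_3}{\mu(\log N)^2}\quad\text{and}\quad m\le\rho_s\,n_1n_2n_3,\tag{5}$$

*then $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of (1) with probability at least $1-c_1N^{-c_2}$.*

We obtain it from a stronger statement.

**Theorem 3.2** *Let $\mathcal L_0$ obey (3) with $\nu\le1/64$. Let $\Omega$ be a uniformly random set of $m\le\rho_sd$ indices, where $\rho_s=\frac12e^{-256}$. With probability at least $1-6d^2e^{-1/\nu}$, every $\mathcal S_0$ that vanishes outside $\Omega$ and every $\mathcal H$ satisfy*

$$\|\mathcal L_0+\mathcal H\|_*+\lambda\|\mathcal S_0-\mathcal H\|_1\ \ge\ \|\mathcal L_0\|_*+\lambda\|\mathcal S_0\|_1+\frac\lambda{24}\|\mathcal H\|_1.\tag{6}$$

**Proof of Theorem 3.1 from Theorem 3.2.** Take $\rho_r=1/150$, $c_1=6$ and $c_2=96$. The claim is vacuous for $N=1$. For $N\ge2$ we have $150\log N>100$, so (5) implies

$$r\le\frac{n_{(2)}n_3}{100\,\mu\log N}.\tag{7}$$

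This says that $1/\nu\ge100\log N$, which exceeds 64. Hence (6) fails with probability at most $6N^4N^{-100}$. Every feasible point of (1) has the form $(\mathcal L_0+\mathcal H,\mathcal S_0-\mathcal H)$, so (6) gives both optimality and uniqueness. ∎

Only (7) was used, so one logarithm in the rank condition is enough. For the related problem of matrix completion, bounds with one logarithm were obtained recently in [9, 19]. Moreover, the event in Theorem 3.2 depends on $\Omega$ alone, so the errors may be chosen by an adversary who sees $\Omega$. A guarantee for such worst-case signs is mentioned in a footnote of [1], for matrices of bounded rank.

## 4. Proof of Theorem 3.2

We first reduce (6) to (2). We then estimate a random sign tensor, and finally pass from random signs to all signs.

### 4.1. A Lower Bound for the Objective

**Lemma 4.1** *If $\nu\le1/64$ and $\Omega$ satisfies (2), then (6) holds for every $\mathcal H$ and every $\mathcal S_0$ that vanishes outside $\Omega$.*

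**Proof.** Let $L,H,U,V$ be the block circulant matrices of $\mathcal L_0,\mathcal H,\mathcal U,\mathcal V$. Take a compact SVD $U_1\Lambda V_1^\top$ of $B=(I-UU^\top)H(I-VV^\top)$, and put $Z=UV^\top+U_1V_1^\top$. Both $[U,U_1]$ and $[V,V_1]$ have orthonormal columns, so $\|Z\|\le1$. Also $\langle Z,L\rangle=\operatorname{Tr}\mathtt{bcirc}(\Sigma)=\|L\|_*$. Therefore

$$\|L+H\|_*\ge\langle Z,L+H\rangle=\|L\|_*+\langle UV^\top,H\rangle+\|B\|_*.$$

Divide by $n_3$ and use $\|\mathcal U*\mathcal V^*\|_\infty\le\lambda/8$, which follows from (4). This gives

$$\|\mathcal L_0+\mathcal H\|_*\ge\|\mathcal L_0\|_*-\tfrac18\lambda\|\mathcal H\|_1+\|\mathcal P_{T^\perp}\mathcal H\|_*.$$

Since $\mathcal S_0$ vanishes outside $\Omega$, the triangle inequality on $\Omega$ gives

$$\lambda\|\mathcal S_0-\mathcal H\|_1\ge\lambda\|\mathcal S_0\|_1+\lambda\|\mathcal H\|_1-2\lambda\|\mathcal P_\Omega\mathcal H\|_1.$$

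Add these two inequalities and apply (2). As $1-\frac18-\frac56=\frac1{24}$, we obtain (6). ∎

### 4.2. Random Sign Tensors

Call a tensor $\mathcal G$ *good* if $\|\mathcal P_T\mathcal G\|_\infty\le\frac18$ and $\|\mathcal G\|\le\frac34\sqrt N$. For a good $\mathcal G$ and any $\mathcal H$,

$$\langle\mathcal G,\mathcal H\rangle=\langle\mathcal P_T\mathcal G,\mathcal H\rangle+\langle\mathcal G,\mathcal P_{T^\perp}\mathcal H\rangle\le\frac18\|\mathcal H\|_1+\frac3{4\lambda}\|\mathcal P_{T^\perp}\mathcal H\|_*.\tag{8}$$

**Lemma 4.2** *Let $\Gamma$ be a uniformly random set of $2m$ indices, where $m\le\rho_sd$. Let $\mathcal G$ have independent uniform $\pm1$ entries on $\Gamma$ and zeros elsewhere. Then $\mathcal G$ is good with probability at least $1-3de^{-1/\nu}$.*

**Proof.** Put $\beta=256$ and $p=2m/d\le e^{-\beta}$. For every integer $q\ge1$ we have $p\le q!/\beta^q$ and $(2q)!\ge2^q(q!)^2$. Hence, for all real $x$,

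$$1+p(\cosh x-1)=1+\sum_{q\ge1}\frac{p\,x^{2q}}{(2q)!}\le\sum_{q\ge0}\frac{x^{2q}}{(2\beta)^qq!}=e^{x^2/(2\beta)}.$$

A fixed index set $J$ lies in $\Gamma$ with probability at most $p^{|J|}$. So for any fixed tensor $\mathcal A$,

$$\begin{aligned}\mathbb E\,e^{\langle\mathcal G,\mathcal A\rangle}=\mathbb E\prod_{a\in\Gamma}\cosh\mathcal A_a&=\sum_J\mathbb P(J\subseteq\Gamma)\prod_{a\in J}(\cosh\mathcal A_a-1)\\&\le\prod_a\bigl(1+p(\cosh\mathcal A_a-1)\bigr)\le e^{\|\mathcal A\|_F^2/(2\beta)}.\end{aligned}$$

Apply this to $(\beta t/v)\mathcal A$, where $t,v>0$. Markov's inequality yields

$$\mathbb P\bigl(\langle\mathcal G,\mathcal A\rangle>t\bigr)\le e^{-128t^2/v}\qquad\text{whenever }\|\mathcal A\|_F^2\le v.\tag{9}$$

*The entrywise bound.* The entries of $\mathcal P_T\mathcal G$ are $\langle\mathcal G,\mathcal P_T\mathfrak e_a\rangle$. By (4), we may use (9) with $\mathcal A=\pm\mathcal P_T\mathfrak e_a$, $v=2\nu$ and $t=\frac18$. A union bound gives

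$$\mathbb P\bigl(\|\mathcal P_T\mathcal G\|_\infty>\tfrac18\bigr)\le2de^{-1/\nu}.$$

*The spectral bound.* A maximal $\frac14$-separated subset of the unit sphere of $\mathbb C^n$ is a $\frac14$-net, and it has at most $9^{2n}$ points by comparison of volumes [18]. Fix such nets in $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$. For any matrix $M$, moving its top singular vectors $x,y$ to nearest net points changes $x^*My$ by at most $\|M\|/2$. Thus

$$\|\mathcal G\|\le2\max_{k,x,y}\operatorname{Re}\bigl(x^*\bar G^{(k)}y\bigr),$$

where $x$ and $y$ range over the nets. Each term in this maximum equals $\langle\mathcal G,\mathcal A\rangle$ for $\mathcal A_{ijl}=\operatorname{Re}\bigl(\overline{x_i}\,y_j\,\omega^{(k-1)(l-1)}\bigr)$, and $\|\mathcal A\|_F^2\le n_3$. Use (9) with $v=n_3$ and $t=\frac38\sqrt N$. Since $9^4<e^9$, and $1/\nu\le n_{(1)}$ by (4),

$$\mathbb P\bigl(\|\mathcal G\|>\tfrac34\sqrt N\bigr)\le n_3\,9^{4n_{(1)}}e^{-18n_{(1)}}\le de^{-1/\nu}.$$

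Adding the two failure probabilities completes the proof. ∎

### 4.3. From Random Signs to All Signs

A family $F\subseteq\{\pm1\}^\Gamma$ *shatters* a set $J\subseteq\Gamma$ if every sign pattern on $J$ is the restriction of some member of $F$. The next lemma is Pajor's form of the Sauer–Shelah lemma. We include its usual proof.

**Lemma 4.3** *[16] If $\Gamma$ is finite, every family $F\subseteq\{\pm1\}^\Gamma$ shatters at least $|F|$ subsets of $\Gamma$.*

**Proof.** We use induction on $|F|$. The case $|F|\le1$ is clear, since a nonempty family shatters $\emptyset$. Otherwise, choose a coordinate $a$ where two members differ, and split $F$ into $F_+$ and $F_-$ according to the sign at $a$. Neither part shatters a set containing $a$. If exactly one part shatters $J$, then $F$ shatters $J$. If both do, then $F$ shatters both $J$ and $J\cup\{a\}$. So $F$ shatters at least $|F_+|+|F_-|$ sets. ∎

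**Proof of Theorem 3.2.** For a set $\Gamma$ of $2m$ indices, let $F_\Gamma\subseteq\{\pm1\}^\Gamma$ consist of the sign patterns that give good tensors when extended by zero. Let $b(\Gamma)=1-|F_\Gamma|/4^m$ be the fraction that do not.

The set $\Gamma$ has $4^m$ subsets, so by Lemma 4.3 at most $4^mb(\Gamma)$ of them are not shattered by $F_\Gamma$. The number of subsets of size $m$ is $\binom{2m}m\ge4^m/(2m+1)\ge4^m/d$. Hence a uniformly random $m$-subset of $\Gamma$ fails to be shattered with probability at most $d\,b(\Gamma)$.

Now draw three disjoint sets $\Omega,\Omega_1,\Omega_2$ of $m$ indices each, uniformly at random. Then $\Omega$ has the distribution required by the theorem. For $s=1,2$, the set $\Gamma_s=\Omega\cup\Omega_s$ is a uniform set of $2m$ indices. Given $\Gamma_s$, the set $\Omega$ is a uniform $m$-subset of it. Lemma 4.2 says that $\mathbb E\,b(\Gamma_s)\le3de^{-1/\nu}$. So with probability at least $1-6d^2e^{-1/\nu}$, both $F_{\Gamma_1}$ and $F_{\Gamma_2}$ shatter $\Omega$.

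Assume this event and take any $\mathcal H$. For $s=1,2$, shattering gives a good $\mathcal G_s\in F_{\Gamma_s}$ with $[\mathcal G_s]_a\mathcal H_a=|\mathcal H_a|$ for all $a\in\Omega$. By (8),

$$\|\mathcal P_\Omega\mathcal H\|_1-\|\mathcal P_{\Omega_s}\mathcal H\|_1\le\langle\mathcal G_s,\mathcal H\rangle\le\frac18\|\mathcal H\|_1+\frac3{4\lambda}\|\mathcal P_{T^\perp}\mathcal H\|_*,\qquad s=1,2.$$

Since the three sets are disjoint, we also have

$$\|\mathcal P_\Omega\mathcal H\|_1+\|\mathcal P_{\Omega_1}\mathcal H\|_1+\|\mathcal P_{\Omega_2}\mathcal H\|_1\le\|\mathcal H\|_1.$$

The sum of these three inequalities is

$$3\|\mathcal P_\Omega\mathcal H\|_1\le\frac54\|\mathcal H\|_1+\frac3{2\lambda}\|\mathcal P_{T^\perp}\mathcal H\|_*.$$

Multiplying by $2\lambda/3$ gives (2). As (2) involves only $\Omega$, it holds with probability at least $1-6d^2e^{-1/\nu}$ over the choice of $\Omega$. Lemma 4.1 completes the proof. ∎

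**Remark.** The incoherence conditions concern the singular vectors of $\mathcal L_0$, so we have read them as presupposing $r\ge1$. For $\mathcal L_0=0$, the same proof runs with $\mathcal P_T=0$ and without the term $\mathcal U*\mathcal V^*$. It gives (6) with probability at least $1-6d^2e^{-n_{(1)}}$. By (4), this is at least $1-6N^{-96}$ at every tensor size for which (7) admits a nonzero $\mathcal L_0$. We make no claim about the zero tensor at other sizes.

## 5. Conclusions and Future Work

We have proved the exact recovery theorem for TRPCA, and with it the theorem for RPCA, from the subgradient inequality, one scalar tail bound and one counting lemma. The same argument saves a logarithm in the rank, allows worst-case signs, and shows that the objective grows linearly away from the true decomposition.

We did not optimize the constants. The very small value of $\rho_s$ comes from the crude estimates in Lemma 4.2. Any sharper bound on the probability that a sparse sign tensor is good can be substituted directly into Section 4.3, and it would be useful to see how large a corruption rate this gives. Another natural question is whether shattering can also replace the golfing scheme when most entries are missing.
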